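# Pseudoinvexity of regular variational integrals is the Jacobi condition, with an application to symmetric duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duality theorems for variational problems commonly assume that an integral functional is pseudoinvex with respect to some kernel which vanishes where the two curves meet. For regular (Tonelli) integrands in one independent variable and curves with fixed end points, this assumption is shown to be equivalent to Jacobi's condition on all extremals. When the condition holds, a smooth pointwise invexity kernel is constructed explicitly, together with an exact remainder formula. In the same setting, every smooth pointwise pseudoinvexity kernel is proved to be a constant multiple of an invexity kernel. Weak and strict converse duality theorems with no kernel in their hypotheses follow for symmetric multiobjective fractional variational problems in which each state is either unconstrained or scalar and non-negative.

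*Keywords:* Invexity; Pseudoinvexity; Conjugate points; Symmetric duality; Multiobjective fractional variational programming

## 1. Introduction

Symmetric dual programs originate with Dorn [10] and Dantzig et al. [8], and their continuous-time form with Mond and Hanson [16]. These works rest on convexity. Hanson [13] observed that the difference $x-u$ in the gradient inequality may be replaced by a kernel $\eta(x,u)$. The resulting notion of invexity was carried over to integral functionals by Mond et al. [15], and to symmetric variational problems by Smart and Mond [19]. Chen [5] and Kim et al. [14] treated several ratios of integrals. Ahmad [1] studied a variational form of the programs of Weir [20] and required only that certain weighted sums be pseudoinvex.

In this theory the kernel is a function $\eta(t,x,\dot x,u,\dot u)$ of the instantaneous values of two curves, and it is taken to vanish when $x(t)=u(t)$. Its existence is a hypothesis. The scope of the duality theorems therefore depends on knowing which integrals have such a kernel.

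A function on $R^n$ is invex exactly when its stationary points are global minima [4,7]. Criteria of this type for control and variational problems appear in Mond and Smart [17] and Arana-Jiménez et al. [2]. They do not answer the present question, because all critical points of a boundary value problem may be minimizers although no kernel of the above kind exists (Example 1). Explicit kernels have been obtained from changes of variables [6] and, in finite dimensions, from composition rules [18]. For criticism of the invexity literature, see Zălinescu [22].

This paper answers the question for regular integrands and fixed end points. Theorem 1 shows that pseudoinvexity, invexity with a smooth pointwise kernel, and Jacobi's condition on all extremals are equivalent, and it gives a formula for the kernel. Theorem 2 shows that pseudoinvexity is no more general than invexity even for a prescribed smooth pointwise kernel, apart from a constant factor. Theorems 3 and 4 give symmetric duality under Jacobi conditions when each state is unconstrained, or scalar and non-negative. The class obtained contains functionals which no change of the state variable makes convex (Example 2).

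The tools are classical. The construction uses Weierstrass's theory of fields [11], and its remainder formula reduces to an identity of Picone type for quadratic integrands. The function $S$ below acts as a storage function in the sense of Willems [21]. The new step is to attach fields to the extremal tangent to an *arbitrary* curve at each instant, and to differentiate their action with respect to the momentum of that curve. Lemma 1 is a time-dependent form of the Cartan–Hadamard theorem; see [3] for autonomous Tonelli systems without conjugate points. Theorem 2 is similar in spirit to the theorem of Debreu and Koopmans [9] on quasiconvex separable sums.

## 2. Notations and preliminaries

Let $I=[a,b]$. Smooth means $C^\infty$, and subscripts denote partial derivatives. For a smooth function $L(t,x,p)$ on $I\times R^n\times R^n$ put

$$J(x)=\int_a^bL(t,x,\dot x)\,dt,\qquad E(u)=L_x(t,u,\dot u)-\frac{d}{dt}L_p(t,u,\dot u).$$

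An *extremal* is a solution of $E(\gamma)=0$, with arbitrary end values. A curve is *admissible* if it is $C^1$ and piecewise smooth and takes prescribed values at $a$ and $b$. The end derivatives may also be prescribed, as in [1], without affecting any argument. A *pair* is a pair of admissible curves.

**Definition 1.** The integrand $L$ is *regular* if

- (R1) $L_{pp}$ is positive definite;
- (R2) $L(t,x,p)\ge\theta(|p|_x)-C\,d(0,x)$, where $|\cdot|_x$ and $d$ are the norm and distance of some complete Riemannian metric on $R^n$, $C\geq0$ is constant, and $\theta$ is continuous with $\theta(r)/r\to\infty$ as $r\to\infty$;
- (R3) every extremal extends to $I$.

By (R1), the Weierstrass function

$$W(t,x,p,w)=L(t,x,w)-L(t,x,p)-L_p(t,x,p)\cdot(w-p)$$

is non-negative.

**Definition 2.** Times $s<t$ are *conjugate* on an extremal if the linearized Euler equation along it has a nonzero solution vanishing at $s$ and $t$. The integrand satisfies the *Jacobi condition* if no extremal has conjugate times $s<t$ in $I$, except possibly $s=a$, $t=b$. It satisfies the *strict Jacobi condition* if this exception does not occur either.

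**Definition 3.** A *kernel* assigns to each pair $(x,u)$ a bounded measurable function $\eta:I\to R^n$ such that $\eta(t)=0$ whenever $x(t)=u(t)$. It is *pointwise* if

$$\eta(t)=\eta(t,x(t),\dot x(t),u(t),\dot u(t)),$$

where $\eta(t,x,w,u,p)$ is smooth on $(a,b)\times R^{4n}$, vanishes for $x=u$, and has the following end behaviour. With $\tau=\min(t-a,b-t)$, for every $\rho>0$ there is $C_\rho$ such that

$$|\eta|\le C_\rho\tau\quad\text{whenever } |u|,|p|,|w|\le\rho,\ \ |x-u|\le\rho\tau. \tag{1}$$

Condition (1) is automatic if $\eta$ is smooth up to $t=a$ and $t=b$. Write

$$\Delta(x,u)=J(x)-J(u),\qquad N(x,u)=\int_a^b\eta\cdot E(u)\,dt.$$

For a pointwise kernel, integration by parts gives the customary expression $N=\int_a^b(\eta\cdot L_x+\dot\eta\cdot L_p)\,dt$, understood as an improper integral.

**Definition 4.** The functional $J$ is *invex* with respect to $\eta$ if $\Delta\ge N$ for all pairs. It is *pseudoinvex* with respect to $\eta$ if $N\ge0$ implies $\Delta\ge0$.

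**Lemma 1.** *Let $L$ be regular and $a\le s<t_1\le b$. Suppose that no time in $(s,t_1]$ is conjugate to $s$ on any extremal. Then, for $t\in(s,t_1]$ and $z,x\in R^n$, exactly one extremal satisfies $\gamma(s)=z$, $\gamma(t)=x$. It minimizes $\int_s^tL$ among continuous piecewise smooth curves with these end values. Its initial velocity is a smooth function of*

$$\Big(t,\ z,\ \frac{x-z}{t-s}\Big)\in[s,t_1]\times R^n\times R^n.$$

**Proof.** Fix $z$. Let $\gamma_p$ be the extremal with $\gamma_p(s)=z$ and $\dot\gamma_p(s)=p$, and put

$$\Psi_t(p)=\frac{\gamma_p(t)-z}{t-s}=\int_0^1\dot\gamma_p(s+r(t-s))\,dr.$$

This map is smooth in $(t,z,p)$, and $\Psi_s$ is the identity. By hypothesis every $\Psi_t$, $t\in[s,t_1]$, is a local diffeomorphism.

Let $x(\cdot)$ be continuous and piecewise smooth, with $x(s)=z$. The equation

$$\Psi_t(p(t))=\frac{x(t)-z}{t-s},\qquad p(s)=\dot x(s),$$

has a unique continuous solution on a maximal interval. We call it the lift of $x$. Let $\mathcal A(t)$ be the action of $\gamma_{p(t)}$ on $[s,t]$. The first variation formula gives

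$$\mathcal A'(t)=L(t,x,\dot x)-W(t,x,\dot\gamma_{p(t)}(t),\dot x)\le L(t,x,\dot x). \tag{2}$$

Hence $\mathcal A$ is bounded above. In (R2) we have $\theta(r)\ge(C(b-a)+1)r-C'$ for some $C'$. It follows that the lengths of the arcs $\gamma_{p(t)}|_{[s,t]}$ are bounded. When $t$ stays away from $s$, each arc therefore has its position and velocity in a fixed compact set at some instant. By (R3) and continuous dependence, $p(t)$ is bounded. It thus has a limit point at the end of its maximal interval, and the local inverse of $\Psi$ near that point continues it. So the lift exists on $[s,t_1]$. In particular, some extremal joins $(s,z)$ to $(t,x(t))$ with action at most that of $x$.

Suppose next that $\gamma_{p_0}(t)=\gamma_{p_1}(t)$. The lifts of the curves $(1-r)\gamma_{p_0}+r\gamma_{p_1}$, $0\le r\le1$, depend continuously on $r$ by the monodromy theorem. Their values at $t$ lie in one fibre of $\Psi_t$, which is discrete, so these values agree. The lift of $\gamma_{p_j}$ is the constant $p_j$. Hence $p_0=p_1$.

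This proves uniqueness and minimality. Each $\Psi_t$ is bijective, and the inverse function theorem gives the last assertion. $\square$

The lemma also holds with time reversed. We denote the action of the connecting extremal $\gamma$ by $A(s,z;t,x)$. Then

$$A_z=-L_p(s,z,\dot\gamma(s)),\qquad A_x=L_p(t,x,\dot\gamma(t)). \tag{3}$$

## 3. Invexity and the Jacobi condition

Let $L$ be regular and satisfy the Jacobi condition. Given $t\in(a,b)$ and $x,u,p\in R^n$, consider three extremals:

- $\gamma$, with $\gamma(t)=u$ and $\dot\gamma(t)=p$;
- $\gamma^+$, joining $(a,\gamma(a))$ to $(t,x)$;
- $\gamma^-$, joining $(t,x)$ to $(b,\gamma(b))$.

By Lemma 1, the following functions of $(t,x,u,p)$ are smooth:

$$\begin{aligned}S^+&=A(a,\gamma(a);t,x)-A(a,\gamma(a);t,u),\\ S^-&=A(t,u;b,\gamma(b))-A(t,x;b,\gamma(b)).\end{aligned}$$

Choose a smooth non-increasing function $\chi$ on $I$ which equals $1$ near $a$ and $0$ near $b$. Define

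$$S=\chi S^++(1-\chi)S^-,\qquad \eta(t,x,u,p)=L_{pp}(t,u,p)^{-1}S_p(t,x,u,p). \tag{4}$$

Thus $\eta$ is the gradient of $S$ with respect to the momentum $L_p(t,u,p)$. By (3), $\eta=\chi\eta^++(1-\chi)\eta^-$, where

$$\begin{aligned}\eta^+&=L_{pp}^{-1}\Big(\frac{\partial\gamma(a)}{\partial p}\Big)^T\big[L_p(a,\gamma(a),\dot\gamma(a))-L_p(a,\gamma(a),\dot\gamma^+(a))\big],\\ \eta^-&=L_{pp}^{-1}\Big(\frac{\partial\gamma(b)}{\partial p}\Big)^T\big[L_p(b,\gamma(b),\dot\gamma(b))-L_p(b,\gamma(b),\dot\gamma^-(b))\big].\end{aligned} \tag{5}$$

For $L=|p|^2/2$ both expressions equal $x-u$.

Along a pair $(x,u)$, all these objects are evaluated at $(t,x(t),u(t),\dot u(t))$, so the three extremals change with $t$. Put $W^\pm=W(t,x,\dot\gamma^\pm(t),\dot x)$ and

$$\mathcal R(x,u)=\int_a^b\Big[\chi W^++(1-\chi)W^-+|\dot\chi|\,(S^+-S^-)\Big]dt. \tag{6}$$

**Theorem 1 (Characterization).** *Let $L$ be regular. The following are equivalent.*

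- (a) *$J$ is pseudoinvex with respect to some kernel, not necessarily pointwise.*
- (b) *Every extremal minimizes $J$ among continuous piecewise smooth curves with its own end values.*
- (c) *$L$ satisfies the Jacobi condition.*
- (d) *$J$ is invex with respect to a pointwise kernel.*

*If they hold, (4) is a pointwise kernel, the three terms in (6) are non-negative, and for every pair*

$$J(x)-J(u)=\int_a^b\eta(t,x,u,\dot u)\cdot E(u)\,dt+\mathcal R(x,u). \tag{7}$$

**Proof.** It is clear that (d) implies (a).

*(a) implies (b).* Let $\gamma$ be an extremal, and let $h$ be smooth with compact support in $(a,b)$. Choose an admissible $u$ which equals $\gamma$ near the support of $h$, and put $x=u+h$. On that support $E(u)=0$, and off it $\eta=0$. Hence $N=0$, and

$$J(\gamma+h)-J(\gamma)=\Delta(x,u)\ge0.$$

Any continuous piecewise smooth $h$ vanishing at $a$ and $b$ is a uniform limit of such functions, with derivatives converging boundedly almost everywhere. This gives (b).

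*(b) implies (c).* Jacobi's necessary condition [11] states that, under (R1), a minimizing extremal has no interior time conjugate to an end point. Apply it to the subarcs of each extremal.

*(c) implies (b).* By Lemma 1, $J(\gamma+h)\ge J(\gamma)$ for every smooth $h$ with compact support in $(a,b)$. The same approximation completes the argument.

*(c) implies (d) and (7).* By (b),

$$S^+-S^-=A(a,\gamma(a);t,x)+A(t,x;b,\gamma(b))-J(\gamma)\ge0. \tag{8}$$

So the terms in (6) are non-negative. Since $S^\pm(t,u,u,p)=0$ for all $p$, we have $\eta=0$ when $x=u$.

Consider $t$ near $a$, where $S=S^+$, and suppose that $|u|,|p|\le\rho$ and $|x-u|\le\rho(t-a)$. Then $(x-\gamma(a))/(t-a)$ is bounded. By the last assertion of Lemma 1, so is $\dot\gamma^+(a)$. Both actions in $S^+$ are therefore $O(t-a)$. Also $\partial\gamma(a)/\partial p=O(t-a)$, so (5) gives $\eta=O(t-a)$. The same reasoning applies near $b$. Hence (1) holds, and along any pair $S\to0$ at both ends of $I$.

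Now fix a pair and a time $t_0\in(a,b)$ at which both curves are smooth. Let $\gamma$ be the extremal tangent to $u$ at $t_0$. We first differentiate with this fixed extremal in place of $u$. We have

$$\begin{aligned}S^+(t,x(t),\gamma(t),\dot\gamma(t))&=A(a,\gamma(a);t,x(t))-\int_a^tL(s,\gamma,\dot\gamma)\,ds,\\ S^-(t,x(t),\gamma(t),\dot\gamma(t))&=\int_t^bL(s,\gamma,\dot\gamma)\,ds-A(t,x(t);b,\gamma(b)).\end{aligned}$$

By (2) and its time-reversed form, the derivatives of these expressions at $t_0$ are

$$L(t,x,\dot x)-L(t,u,\dot u)-W^\pm.$$

The curves $u$ and $\gamma$ have the same position and velocity at $t_0$. Replacing $\gamma$ by $u$ therefore adds only $S^\pm_p\cdot(\ddot u-\ddot\gamma)$ to the derivative. Since $E(\gamma)=0$, at $t_0$ we have

$$E(u)=-L_{pp}(\ddot u-\ddot\gamma),$$

and the added term equals $-\eta^\pm\cdot E(u)$. Thus

$$\frac d{dt}S^\pm(t,x,u,\dot u)=L(t,x,\dot x)-L(t,u,\dot u)-W^\pm-\eta^\pm\cdot E(u).$$

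Combining the two equations gives

$$\frac{dS}{dt}=L(t,x,\dot x)-L(t,u,\dot u)-\eta\cdot E(u)-\chi W^+-(1-\chi)W^-+\dot\chi\,(S^+-S^-).$$

Integrate over $[a+\delta,b-\delta]$ and let $\delta\to0$. The boundary terms tend to zero and $\dot\chi\le0$, so (7) follows. As $\mathcal R\ge0$, this proves (d). $\square$

**Lemma 2.** *If $n=1$, the kernel (4) has the sign of $x-u$.*

**Proof.** The function $\partial\gamma/\partial p$ solves the linearized Euler equation, vanishes at $t$, and has derivative $1$ there. By the Jacobi condition it has no other zero in $I$. It is therefore negative at $a$ and positive at $b$.

The diffeomorphisms $\Psi_t$ of Lemma 1 are increasing, since they are connected to the identity. Hence $\dot\gamma^+(a)-\dot\gamma(a)$ has the sign of $x-u$. By time reversal, $\dot\gamma^-(b)-\dot\gamma(b)$ has the opposite sign. Since $L_p$ increases with $p$, the assertion follows from (5). $\square$

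**Remark 1.** Lemmas 1 and 2 and Theorem 1 remain valid if $L$ is only piecewise smooth in $t$, provided that $L$ and all its derivatives in $(x,p)$ are continuous. Extremals are then $C^1$ and piecewise smooth. The functions $\Psi$, $A$, $S$ and $\eta$ are continuous, piecewise smooth in time, and smooth in the other variables. Each differentiation in $t$ above is valid outside a finite set, which is all that the proofs use.

## 4. Pseudoinvexity with a prescribed kernel

Theorem 1 passes from pseudoinvexity to invexity by changing the kernel. For a pointwise kernel, rescaling is enough.

**Theorem 2 (Structure of kernels).** *Let $L$ be smooth and satisfy (R1) and (R2). Suppose that $J$ is pseudoinvex with respect to a pointwise kernel $\eta(t,x,w,u,p)$. Then*

- (i) *$\eta$ is independent of $w$, and $\eta=L_{pp}(t,u,p)^{-1}\tilde S_p$ for a smooth function $\tilde S(t,x,u,p)$;*
- (ii) *there is a constant $\mu>0$ such that $\eta_x=\mu\,\mathrm{Id}$ at $x=u$;*
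- (iii) *$J$ is invex with respect to $\eta/\mu$.*

*In particular, if $J$ is pseudoconvex (the case $\eta=x-u$), it is convex.*

**Proof.** The hypothesis says that $\Delta<0$ implies $N<0$. We say that a pair *lies in* an open interval $T$ if $x-u$ has compact support in $T$. Its values $\Delta$ and $N$ depend only on the curves near that support. Such a pair can therefore be inserted into any pair whose curves agree on $T$, and the values of $(\Delta,N)$ then add.

*Step 1: oscillating pairs.* Let $U$ and $H$ be smooth, $1$-periodic, and zero near the integers. On an interval $T'=[t_1,t_2]\subset(a,b)$ put

$$u=\varepsilon U\Big(\frac{t-t_1}\varepsilon\Big),\qquad h=\varepsilon H\Big(\frac{t-t_1}\varepsilon\Big),\qquad x=u+h, \tag{9}$$

where $(t_2-t_1)/\varepsilon$ is an integer. Extend $u$ admissibly and $h$ by zero. As $\varepsilon\to0$,

$$\Delta\to\int_{T'}P(t)\,dt,\qquad \int_{T'} h\cdot E(u)\,dt=\int_{T'}(L_x\cdot h+L_p\cdot\dot h)\,dt\to\int_{T'}Q(t)\,dt, \tag{10}$$

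where

$$P(t)=\int_0^1\big[L(t,0,U'+H')-L(t,0,U')\big]dr,\qquad Q(t)=\int_0^1L_p(t,0,U')\cdot H'\,dr.$$

Take $H=-U\ne0$ and multiply both by a large constant. By (R2), every open interval contains pairs with $\Delta$ arbitrarily negative.

Now let $T$ have closure in $(a,b)$. Inserting a fixed pair with sufficiently negative $\Delta$ in an interval disjoint from $T$ gives the following fact.

$(*)$ *On any family of pairs lying in $T$ on which $\Delta$ is bounded above, $N$ is bounded above.*

*Step 2: proof of (i).* Fix $(t_0,x_0,u_0)$, such an interval $T\ni t_0$, and a smooth $1$-periodic loop $(w(r),p(r))$ which is constant near the integers. Choose a pair lying in $T$ with $x(t_0)=x_0$, $u(t_0)=u_0$, and with velocities $(w(0),p(0))$ near $t_0$. Let its values be $(\Delta_0,N_0)$.

For a positive integer $j$, replace the velocities on $[t_0,t_0+\varepsilon]$ by $(w,p)(j(t-t_0)/\varepsilon)$. This displaces the curves by $O(\varepsilon)$. Remove the displacement afterwards by a fixed cut-off function within $T$. On the short interval, $E(u)=-L_{pp}\ddot u+O(1)$. Hence, as $\varepsilon\to0$,

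$$\Delta\to\Delta_0,\qquad N\to N_0-j\oint\eta(t_0,x_0,w,u_0,p)\cdot L_{pp}(t_0,u_0,p)\,dp. \tag{11}$$

The integer $j$ and the orientation of the loop are arbitrary. By $(*)$ the loop integral is zero. Thus $\eta\cdot L_{pp}\,dp$ is an exact form on $(w,p)$-space. It has no $dw$ component, so its potential does not depend on $w$, and neither does $\eta$. We omit $w$ from now on. Assertion (i) holds with

$$\tilde S=\int_0^1\eta(t,x,u,rp)\cdot L_{pp}(t,u,rp)\,p\,dr.$$

*Step 3: the linear part.* Put $M(t,u,p)=\eta_x(t,u,u,p)$. Let $u$ be smooth with $E(u)\not\equiv0$, and let $h$ be smooth with compact support in $(a,b)$. Applying pseudoinvexity to $(u+\varepsilon h,u)$ as $\varepsilon\downarrow0$ gives

$$\int h\cdot E(u)\,dt<0\ \Longrightarrow\ \int Mh\cdot E(u)\,dt\le0.$$

The second linear functional of $h$ is therefore a non-negative multiple of the first. That is, $M^TE(u)=\mu_uE(u)$ on $(a,b)$ for a number $\mu_u\ge0$.

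At two distinct times, the values of $u$, $\dot u$ and $E(u)$ can be prescribed arbitrarily, because $L_{pp}$ is invertible. It follows that $M\equiv\mu\,\mathrm{Id}$ for a single constant $\mu\ge0$.

*Step 4: for every $s\in R$, every open interval contains pairs with $(\Delta,N)$ arbitrarily close to $(s,\mu s)$.*

For the pairs (9), the velocities are bounded, $h=O(\varepsilon)$ and $E(u)=O(1/\varepsilon)$. Since $\eta=\mu h+O(|h|^2)$, (10) gives

$$N\to\mu\int_{T'}Q(t)\,dt.$$

Fix $t$ and $\sigma\ne0$. We show that $U$ and $H$ can be chosen with both $P(t)$ and $Q(t)$ arbitrarily close to $\sigma$.

Let $e$ be a unit vector and $\varphi(r)=L(t,0,re)$. Then $\varphi'$ increases to $+\infty$. For large $\rho$ put $\rho^*=\rho+3|\sigma|/\varphi'(\rho)$. Given $\delta>0$, there are arbitrarily large $\rho$ with

$$\varphi'(\rho^*)\le(1+\delta)\varphi'(\rho). \tag{12}$$

This is Borel's growth argument. If it failed, $\varphi'$ would grow geometrically along the iterates of $\rho\mapsto\rho^*$. These iterates would then converge to a finite point at which $\varphi'$ is infinite.

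Take $(r_0,r_1)=(\rho,\rho^*)$ if $\sigma>0$ and $(r_0,r_1)=(\rho^*,\rho)$ if $\sigma<0$. Put $\kappa=r_1-r_0$. On the three thirds of $[0,1]$, let $U'$ take the values $r_0e,\,0,\,-r_0e$, and let $H'$ take the values $\kappa e,\,-\kappa e,\,0$. Both have mean zero, and

$$3P(t)=\varphi(r_1)-\varphi(r_0)+\varphi(-\kappa)-\varphi(0),\qquad 3Q(t)=\kappa\varphi'(r_0)-\kappa\varphi'(0).$$

By (12), both $\varphi(r_1)-\varphi(r_0)$ and $\kappa\varphi'(r_0)$ lie between $3\sigma$ and $3(1+\delta)\sigma$. Moreover $\kappa\to0$ as $\rho\to\infty$. So $P(t)$ and $Q(t)$ can be made as close to $\sigma$ as we wish. This persists when the step functions are approximated boundedly by smooth functions of mean zero with compact support in $(0,1)$.

By continuity, the same $U$ and $H$ serve for all nearby $t$. For $s\neq0$, take a compact subinterval $T'$ of the given interval and put $\sigma=s/|T'|$. Divide $T'$ into finitely many intervals on each of which one choice of $U,H$ serves, and use (9) on each. This proves the claim. The case $s=0$ is trivial.

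*Step 5: conclusion.* Let the curves of a pair agree on some open interval. For $s<-\Delta$, insert there the pairs of Step 4. Pseudoinvexity yields $N+\mu s\le0$. Letting $s\uparrow-\Delta$ gives

$$N\le\mu\Delta. \tag{13}$$

For a general pair, replace $x$ by $u+\psi((t-a)/\delta)(x-u)$, where $\psi$ is smooth, equals $0$ on $[0,1]$ and equals $1$ on $[2,\infty)$. The velocities stay bounded as $\delta\to0$. Hence $\Delta$ converges to its original value, and so does $N$, by (1). Thus (13) holds for all pairs.

It remains to exclude $\mu=0$. In that case $N\le0$ for all pairs. Repeat Step 2 with a loop $(X(r),p(r))$, now letting $x(t)=X(j(t-t_0)/\varepsilon)$ on the short interval and starting from a curve $x$ that is constant near $t_0$. The large velocity of $x$ does not enter $N$, by (i). So the limit for $N$ in (11) holds with $X$ in place of $x_0$.

Since $N\le0$, the form $\eta\cdot L_{pp}\,dp$ is exact on $(x,p)$-space. It has no $dx$ component, so $\eta$ is independent of $x$, and hence $\eta\equiv0$. Then $N\equiv0$, which contradicts the existence of pairs with $\Delta<0$. Therefore $\mu>0$, and (13) gives (iii). $\square$

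## 5. Symmetric duality

For $i=1,\dots,k$, let $f^i$ and $g^i>0$ be smooth functions of $(t,x,\dot x,y,\dot y)$, where $x\in R^n$ and $y\in R^m$. Let $F^i(x,y)$ and $G^i(x,y)$ be their integrals over $I$. Fix weights $\lambda^i>0$, and for $q\in R^k$ put

$$\Lambda^q=\sum_{i=1}^k\lambda^i(f^i-q^ig^i).$$

Let $K_1$ be either $R^n$ or, when $n=1$, the half-line $[0,\infty)$. Its dual cone $K_1^*$ is $\{0\}$ or $[0,\infty)$, respectively. Let $K_2\subset R^m$ be of one of the same two types. All curves are $C^1$ and piecewise smooth and vanish at $a$ and $b$. Differential constraints are imposed wherever the curves are smooth.

**Primal (FP).** Minimize $q=(q^1,\dots,q^k)$ subject to

$$F^i(x,y)=q^iG^i(x,y)\quad(i=1,\dots,k),\qquad x(t)\in K_1,$$

$$-\Big(\Lambda^q_y-\frac d{dt}\Lambda^q_{\dot y}\Big)\in K_2^*,\qquad y\cdot\Big(\Lambda^q_y-\frac d{dt}\Lambda^q_{\dot y}\Big)\ge0\qquad\text{along }(x,y).$$

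**Dual (FD).** Maximize $r=(r^1,\dots,r^k)$ subject to

$$F^i(u,v)=r^iG^i(u,v)\quad(i=1,\dots,k),\qquad v(t)\in K_2,$$

$$\Lambda^r_x-\frac d{dt}\Lambda^r_{\dot x}\in K_1^*,\qquad u\cdot\Big(\Lambda^r_x-\frac d{dt}\Lambda^r_{\dot x}\Big)\le0\qquad\text{along }(u,v).$$

For half-lines and zero end derivatives, these are the problems (FP′) and (FD′) of [1] with scalar states, fixed weights, and the sign constraints of Weir [20] restored.

Given feasible points $(x,y,q)$ and $(u,v,r)$, define

$$L_1(t,z,p)=\Lambda^r(t,z,p,v(t),\dot v(t)),\qquad L_2(t,z,p)=-\Lambda^q(t,x(t),\dot x(t),z,p).$$

These integrands are covered by Remark 1. We attach the index $j$ to the objects $J,E,\eta,N,\mathcal R$ belonging to $L_j$, with $\eta_j$ given by (4).

**Theorem 3 (Weak duality).** *Let $(x,y,q)$ be feasible for (FP) and $(u,v,r)$ for (FD). Assume that $L_1$ and $L_2$ are regular and satisfy the Jacobi condition. Then*

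$$\sum_{i=1}^k\lambda^i(q^i-r^i)G^i(x,v)=N_1(x,u)+\mathcal R_1(x,u)+N_2(v,y)+\mathcal R_2(v,y), \tag{14}$$

*and all four terms on the right are non-negative. In particular, if $q^i\le r^i$ for all $i$, then $q=r$.*

**Proof.** The equality constraints give $J_1(u)=0$ and $J_2(y)=0$. Also

$$J_1(x)+J_2(v)=\sum_{i=1}^k\lambda^i(q^i-r^i)G^i(x,v).$$

Adding the identities (7) for $L_1$ and $L_2$ gives (14), with $\mathcal R_1,\mathcal R_2\ge0$.

If $K_1=R^n$, then $E_1(u)=0$ and $N_1=0$. If $K_1=[0,\infty)$, then $E_1(u)\ge0$. At a time when $E_1(u)>0$, the constraints give $u\le0\le x$, so $\eta_1\ge0$ by Lemma 2. Thus $N_1\ge0$ in both cases.

Similarly, $E_2(y)\in K_2^*$, $y\cdot E_2(y)\le0$ and $v(t)\in K_2$ give $N_2\ge0$. The last assertion follows from $\lambda^iG^i>0$. $\square$

**Theorem 4 (Strict converse duality).** *In Theorem 3, assume that $L_1$ and $L_2$ satisfy the strict Jacobi condition. If $q^i\le r^i$ for all $i$, then $(x,y,q)=(u,v,r)$.*

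**Proof.** By Theorem 3, $q=r$ and $\mathcal R_1(x,u)=0$ for every choice of $\chi$. Given $t_0\in(a,b)$, choose $\chi$ with $\dot\chi(t_0)<0$. Then (6) gives $S^+=S^-$ at $t_0$.

Let $\gamma$ be the extremal of $L_1$ tangent to $u$ at $t_0$. By (8), the curve formed by $\gamma^+$ followed by $\gamma^-$ has the same action and end values as $\gamma$. It is therefore a minimizer. The Weierstrass–Erdmann condition makes its momentum continuous at $t_0$, and by (R1) it has no corner. So it is an extremal.

Under the strict Jacobi condition Lemma 1 applies on all of $I$, and this extremal must be $\gamma$. Hence $x(t_0)=\gamma(t_0)=u(t_0)$. The same argument for $L_2$ gives $v=y$. $\square$

**Remark 2.** The weak duality theorem of [1] assumes that $J_1$ and $J_2$ are pseudoinvex with kernels satisfying $\eta+u\ge0$ and $\xi+y\ge0$. For regular integrands, Theorem 1 shows that pseudoinvexity already implies the Jacobi conditions of Theorem 3. For the present pair of problems, no inequality on the kernels has to be assumed. When both states are unconstrained, weak duality also follows from Theorem 1(b) alone. The kernel is used for the inequality constraints, under which $u$ and $y$ need not be extremals.

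## 6. Examples

In Examples 1–3, $I=[0,1]$ and the boundary data are zero. The function $B$ is smooth, is supported in the unit ball of $R^n$, and equals $c|x|^2/2$ near $0$, where $c>\pi^2$. The integrand is $L=\frac12|p|^2-V(x)$ with $\nabla V$ bounded, so it is regular.

**Example 1 (Optimality of all critical points is not enough).** Let $n=1$ and $V(x)=\varepsilon^2B((x-1)/\varepsilon)$. For small $\varepsilon$ we have $xV'(x)\le x^2$ and $V(x)\le x^2/2$. An admissible extremal satisfies

$$\int\dot u^2\,dt=\int uV'(u)\,dt\le\int u^2\,dt.$$

By Poincaré's inequality $u=0$, and this curve is the global minimizer. However, the extremal $\gamma\equiv1$ has conjugate times at distance $\pi/\sqrt c<1$. By Theorem 1, $J$ is not pseudoinvex with respect to any kernel in the sense of Definition 3.

**Example 2 (The dependence on $\dot u$ is essential).** Let $V(x)=\varepsilon^2B(x/\varepsilon)-x^1$. For small $\varepsilon$, every extremal satisfies $\ddot\gamma^1\ge\frac12$. On each of its at most two intervals of monotonicity, $\gamma^1$ spends time at most $\sqrt{8\varepsilon}$ in $[-\varepsilon,\varepsilon]$.

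Put $C_B=\max\|B''\|$. For $h$ vanishing at $0$ and $1$ we have $\max|h|^2\le\frac14\int|\dot h|^2dt$. Hence

$$\int_0^1\big(|\dot h|^2-V''(\gamma)(h,h)\big)dt\ge\Big(1-\frac32C_B\sqrt\varepsilon\Big)\int_0^1|\dot h|^2dt.$$

For small $\varepsilon$ the strict Jacobi condition holds, and $J$ is invex with kernel (4). It is not convex, since its second variation at $u=0$ is the indefinite form

$$\int_0^1\big(|\dot h|^2-c|h|^2\big)dt. \tag{15}$$

Suppose that $J$ were pseudoinvex with respect to a pointwise kernel $\eta(t,x,u)$ free of velocities. By Theorem 2 we may assume invexity. Put $\Gamma(t,u)=\eta_{xx}(t,u,u)$. For compactly supported $h$, the second derivative of $(\Delta-N)(u+\delta h,u)$ at $\delta=0$ is non-negative:

$$\int_0^1\Big[|\dot h|^2-V''(u)(h,h)+\Gamma(t,u)(h,h)\cdot\big(\ddot u+\nabla V(u)\big)\Big]dt\ge0. \tag{16}$$

Fix $t_0\in(0,1)$, $\rho>0$ and vectors $e,\xi$, and let $s$ be large. By smoothing, (16) applies to the tent function $h$ with value $\xi$ at $t_0$ and support $[t_0/2,\,t_0+\rho/s]$, and to a curve $u$ equal to $s\max(t-t_0,0)\,e$ near this support. There $u$ is bounded independently of $s$, and $\ddot u$ is the point mass $se$ at $t_0$. Hence

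$$\frac{s|\xi|^2}{\rho}+s\,\Gamma(t_0,0)(\xi,\xi)\cdot e+O(1)\ge0.$$

Divide by $s$, let $s\to\infty$, and then let $\rho\to\infty$. Since $e$ is arbitrary, $\Gamma(t_0,0)=0$. Now (16) with $u=0$ says that (15) is non-negative, a contradiction.

In particular, no smooth change of variables $x\mapsto\Phi(t,x)$ makes $J$ convex. Such a change would give Craven's velocity-free kernel $\Phi_x(t,u)^{-1}(\Phi(t,x)-\Phi(t,u))$ [6].

**Example 3 (Theorem 3 fails for the quadrant).** Take $L$ from Example 2 with $n=2$. Put $K_1=K_1^*=[0,\infty)^2$, $k=m=1$, $\lambda^1=1$, $g^1=1$ and $f^1=L(x,\dot x)-\frac12\dot y^2$. Both $L_1$ and $L_2$ are regular and satisfy the strict Jacobi condition.

The point $u=0$, $v=0$ is dual feasible, because $E_1(0)=(1,0)$. Choose a smooth $h\ge0$ with compact support in $(0,1)$ for which (15) is negative. Then $x=(0,\delta h)$, $y=0$ is primal feasible, and $q<r$ for small $\delta>0$.

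**Example 4 (Riemannian energy).** For a complete Riemannian metric on $R^n$, the integrand $\frac12|p|_x^2$ is regular. Its extremals are the geodesics, traversed at any constant speed. By Theorem 1, the energy is invex with a pointwise kernel exactly when the metric has no conjugate points. This includes metrics with regions of positive curvature, such as the universal covers of the examples of Gulliver [12].

## 7. Conclusion

For regular integrands and fixed end points, the pseudoinvexity assumed in variational duality theory is Jacobi's condition on all extremals. It can therefore be tested on a linear differential equation along each extremal. When it holds, formula (4) supplies an invexity kernel and (7) measures the slack in the invexity inequality. With a smooth pointwise kernel, pseudoinvexity differs from invexity only by a constant factor, whereas invexity itself goes beyond convexity in any coordinates.

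The duality theorems cover unconstrained states in any dimension and non-negative scalar states. They do not assert that optimal solutions exist. For sign constraints in two or more dimensions, Example 3 shows that the Jacobi condition on free extremals is not sufficient, and the exact condition is left open.
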